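# Sharp Local Convergence Radii of Generalized Gauss-Newton Multiple Shooting, Single Shooting and Differential Dynamic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a Generalized Gauss-Newton (GGN) Hessian, multiple shooting, single shooting and differential dynamic programming (DDP) are known to share one asymptotic linear rate $\kappa$. We strengthen this to bounds that hold from the first iteration, with constants independent of the horizon. For $\frac12\le\kappa<1$, an initial error of order $(1-\kappa)^{5/4}/\Gamma$ is tolerated at every stage simultaneously, and the largest stage error then decays at least like $k^{1/4}\kappa^k$. Here $\Gamma$ equals one for multiple shooting, is determined by the Riccati matrices for DDP, and is the open-loop gain for single shooting. Examples show that the exponents $5/4$ and $1/4$, and the exponent of $\Gamma$, cannot be improved. In particular, the three radii of convergence can differ by factors that are exponential in the horizon.

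## I. Introduction

We study multiple shooting (MS), single shooting (SS) and DDP for the discrete optimal control problem (OCP)

$$
\min_{x,u}\ \sum_{i=0}^{N-1} l_i(x_i,u_i)+l_N(x_N)\quad\text{s.t.}\quad x_0=x^{\rm init},\quad x_{i+1}=f_i(x_i,u_i),\ \ 0\le i<N, \tag{1}
$$

with stage variables $w_i=(x_i,u_i)\in\mathbb R^{n_x+n_u}$ and $w_N=x_N$.

The GGN variants of the three methods solve the same convex quadratic program (QP) in each iteration. MS accepts its solution as the next iterate. SS applies the QP controls to the nonlinear system in open loop, and DDP applies them together with the Riccati feedback.

Baumgärtner, Messerer and Diehl [1, Theorem 2] proved that the three methods have the same asymptotic rate $\kappa$, characterized by two linear matrix inequalities. Their theorem does not say how good the initial guess must be, or how long it takes until the rate is observed. Both could deteriorate with $N$. Nor does it distinguish between the methods on unstable systems.

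### A. Contribution & Outline

Our main result, Theorem 1, gives a radius of convergence and an error bound in every $\ell_p$ norm with $2\le p\le\infty$. For $p=\infty$ and $\frac12\le\kappa<1$ it yields

$$
\max_i|w_i^0-w_i^*|\le \frac{c\,(1-\kappa)^{5/4}}{\Gamma}
\ \Longrightarrow\ 
\max_i|w_i^k-w_i^*|\le C(k+1)^{1/4}\kappa^k\max_i|w_i^0-w_i^*| . \tag{2}
$$

The constants depend only on bounds for the stagewise derivatives, the multipliers and the inverse KKT matrix at the solution. The method enters only through an explicit number $\Gamma$.

We also prove lower bounds. For $\Gamma=1$, the dependence of Theorem 1 on $\kappa$, $k$, $N$ and $p$ is optimal up to constants. Furthermore, SS and DDP can fall into a cycle from distance $\mathcal O(\Gamma^{-1+\eta})$, for any $\eta>0$, on problems where MS converges globally.

Section II defines the methods and states our assumption. Section III proves the upper bounds, Section IV discusses them, and Section V proves the lower bounds.

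### B. Related Work

Direct multiple shooting goes back to [2], the Riccati form of single shooting to [3], DDP to [4], and its Gauss-Newton variant iLQR to [5]. The closest work is [1], which builds on the characterization of $\kappa$ in [6]. Hybrids of the three methods are compared numerically in [7].

Roulet et al. [8] prove local linear rates for the sequential methods and bound the difference of their steps quadratically. Pfrommer et al. [9] show that stabilizing feedback prevents exponential growth of the Taylor remainder of a simulation. Lemma 2 below uses the same idea. Nguyen and Cui [10] obtain a horizon-independent basin for Gauss-Newton iterations that simulate a stable system.

Exponential decay of inverse banded matrices, and of inverse KKT matrices in particular, is well known [11], [12]. It leads to stagewise linear convergence of temporal decomposition methods [13], [14], where a large overlap makes each step a contraction in the maximum norm. For the inexact variant in [15], convergence is shown in the Euclidean norm. A GGN step with $\kappa<1$ need not contract in the maximum norm, so we need a different argument.

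The exponential weights in our proof are due to Combes and Thomas [16] and Davies [17]. Gaussian bounds in discrete time appear in [18]. The factor $k^{1/4}$ is the analogue of the $L^\infty$ growth bounds of Ouhabaz [19] and Vogt [20] for self-adjoint semigroups. We adapt these ideas to the nonsymmetric GGN iteration matrix and to the nonlinear iterations. We know of no earlier result that combines the exact rate $\kappa$ with a horizon-independent neighbourhood in the maximum norm.

## II. Problem Setting and Numerical Methods

We write $|\cdot|$ for Euclidean and induced norms. For a vector $v=(v_0,\dots,v_N)$ partitioned by stages, $\|v\|_p$ is the $\ell_p$ norm of $(|v_i|)_i$.

Let $V$ be the objective of (1) and define

$$
F(w)=\big(x^{\rm init}-x_0,\ f_0(w_0)-x_1,\ \dots,\ f_{N-1}(w_{N-1})-x_N\big),\qquad \mathcal L=V+\lambda^\top F .
$$

We set $G=F'$ and $[A_i\ B_i]=f_i'$. The Hessian approximation is $M=\operatorname{diag}(M_i(w_i))$. For convex costs, the GGN choice is $M_i=\nabla^2l_i$.

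Throughout, $(w^*,\lambda^*)$ is a KKT point. Matrices with a bar are evaluated at the current iterate $\bar w$, and matrices without a bar at $w^*$.

All three methods first compute the solution $\hat w$ of

$$
\min_w\ \nabla V(\bar w)^\top(w-\bar w)+\tfrac12(w-\bar w)^\top\bar M(w-\bar w)\quad\text{s.t.}\quad F(\bar w)+\bar G(w-\bar w)=0 . \tag{3}
$$

MS sets $w^+=\hat w$. DDP performs the forward sweep

$$
x_0^+=x^{\rm init},\qquad u_i^+=\hat u_i+\bar K_i(x_i^+-\hat x_i),\qquad x_{i+1}^+=f_i(x_i^+,u_i^+), \tag{4}
$$

and SS performs (4) with all gains replaced by zero. These are the methods of [1]. Our upper bounds do not require $\bar w$ to be feasible, while our lower bounds use feasible initial guesses.

The gains come from the Riccati recursion. With $M_i=\begin{bmatrix}Q_i&S_i^\top\\ S_i&R_i\end{bmatrix}$ and $P_N=M_N$, it reads

$$
\begin{aligned}
K_i&=-(R_i+B_i^\top P_{i+1}B_i)^{-1}(S_i+B_i^\top P_{i+1}A_i),\\
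P_i&=Q_i+A_i^\top P_{i+1}A_i+(S_i^\top+A_i^\top P_{i+1}B_i)K_i .
\end{aligned}
$$

We use the following standard facts, see e.g. [21], at both $w^*$ and $\bar w$. Suppose that $M\succeq0$ is positive definite on $\ker G$. Then the recursion is well defined and $P_i\succeq0$. Among the trajectories $v$ of the linearized dynamics that start in a state $\xi$ at stage $j$, the feedback $K_i$ minimizes $\sum_{i\ge j}v_i^\top M_iv_i$, and the minimum is $\xi^\top P_j\xi$. If $v_i^x$ are the states of the minimizer and $\mu_i=P_iv_i^x$, then

$$
M_iv_i+[A_i\ B_i]^\top\mu_{i+1}=(\mu_i,0)\quad(j\le i<N),\qquad M_Nv_N=\mu_N . \tag{5}
$$

**Assumption 1.** There is $L\ge1$ such that:

- (a) On each ball $|w_i-w_i^*|\le1/L$, the functions $f_i,l_i$ are twice differentiable, $M_i$ is symmetric positive semidefinite, and $f_i'$, $f_i''$, $l_i''$, $M_i$ are bounded by $L$ and $L$-Lipschitz.
- (b) $\|\lambda^*\|_\infty\le L$.
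- (c) The matrix $\mathcal K=\begin{bmatrix}M&G^\top\\ G&0\end{bmatrix}$ is invertible and $|\mathcal K^{-1}|\le L$.

Since $M\succeq0$ and $G$ has full row rank, $\mathcal K$ is invertible exactly if $M$ is positive definite on $\ker G$. Hence every smooth problem on which the methods are well defined at $w^*$ satisfies Assumption 1 for some $L$.

Let $Z$ be a basis matrix of $\ker G$, and let $E=\nabla_w^2\mathcal L(w^*,\lambda^*)-M$, which is block diagonal. Put $\tilde M=Z^\top MZ$ and $\tilde E=Z^\top EZ$. As in [1], [6], $\kappa$ is the smallest number with

$$
-\kappa\tilde M\preceq\tilde E\preceq\kappa\tilde M . \tag{6}
$$

The upper left block of $\mathcal K^{-1}$ is $D=Z\tilde M^{-1}Z^\top$, and we set $J=-DE$. Finally, with $\sigma=1+\max_i|P_i|$, we define

$$
\Gamma_{\rm MS}=1,\qquad \Gamma_{\rm DDP}=\sqrt\sigma\,(1+\ln\sigma),\qquad \Gamma_{\rm SS}=1+\sum_{m=1}^N\max_j|A_{j+m-1}\cdots A_j| . \tag{7}
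$$

**Remark 1.** Suppose that $|M|\le b$, that $G$ has a right inverse $G^+$ with $|G^+|\le b$, and that $|v|^2\le b\,v^\top Mv$ on $\ker G$. Then $|\mathcal K^{-1}|$ is bounded in terms of $b$ alone. Indeed, $|D|\le b$, and the solution of $\mathcal K(v,\mu)=(g,r)$ is $v=G^+r+D(g-MG^+r)$, $\mu=(G^+)^\top(g-Mv)$.

## III. Convergence Analysis

We first show that each method follows the linear iteration $e\mapsto Je$ up to a quadratic remainder, in a large class of norms. We then choose a norm from this class that is adapted to the number of iterations.

Fix $\theta_0\in(0,1)$. In this section, $c$ and $C$ denote positive constants that depend only on $L$ and $\theta_0$ and may change from line to line. We abbreviate $e=\bar w-w^*$ and $\varepsilon=\|e\|_\infty$.

A *stage norm* has the form $\|v\|=\nu\big((|v_i|)_{i\in\mathbb Z}\big)$, where $v$ is extended by zero and $\nu$ is a norm on finitely supported sequences that is shift invariant and monotone in the absolute values of the entries. Every $\|\cdot\|_p$ is a stage norm. For a matrix $Y$ partitioned by stages, let

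$$
\|Y\|_\Sigma=\sum_{m\in\mathbb Z}\max_i|Y_{i+m,i}| .
$$

Splitting $Y$ into its block diagonals shows that, for every stage norm,

$$
\|Yv\|\le\|Y\|_\Sigma\|v\|,\qquad\|Y_1Y_2\|_\Sigma\le\|Y_1\|_\Sigma\|Y_2\|_\Sigma . \tag{8}
$$

A *weight* is a matrix $X=\operatorname{diag}(\varphi_iI)$ with real $\varphi_i$ and $|\varphi_{i+1}-\varphi_i|\le1$. Given a weight, we write $Y_t=\exp(tX)\,Y\exp(-tX)$. The first lemma is a version of the known decay estimate [11], [12], [16].

**Lemma 1.** *There is $t_0\in(0,1]$, depending only on $L$, such that for $\varepsilon\le c$, every weight and every complex $t$ with $|t|\le2t_0$,*

$$
|(\bar{\mathcal K}^{-1})_t|\le2L . \tag{9}
$$

*Moreover, $|(\bar{\mathcal K}^{-1})_{ij}|\le2L\exp(-t_0|i-j|)$, $\|\bar{\mathcal K}^{-1}\|_\Sigma\le C$ and $\|\bar{\mathcal K}^{-1}-\mathcal K^{-1}\|_\Sigma\le C\varepsilon$.*

*Proof.* Group the variables as $(w_i,\lambda_i)$. Then $\bar{\mathcal K}$ is block tridiagonal with blocks bounded by $C$, and $\|\bar{\mathcal K}-\mathcal K\|_\Sigma\le C\varepsilon$. Conjugation multiplies block $(i,j)$ by $\exp(t(\varphi_i-\varphi_j))$. For small $t_0$ and $c$ we therefore have

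$$
|\bar{\mathcal K}_t-\mathcal K|\le C(|t|+\varepsilon)\le 1/(2L),
$$

which gives (9). The choice $\varphi_i=i$, $t=\pm t_0$ gives the decay, and summation bounds $\|\bar{\mathcal K}^{-1}\|_\Sigma$. The last claim follows from (8) and $\bar{\mathcal K}^{-1}-\mathcal K^{-1}=\bar{\mathcal K}^{-1}(\mathcal K-\bar{\mathcal K})\mathcal K^{-1}$. ∎

**Proposition 1.** *For $\varepsilon\le c$, the QP (3) has a unique solution, and in every stage norm*

$$
\|\hat w-w^*-Je\|\le C\varepsilon\|e\|,\qquad\|\hat w-\bar w\|\le C\|e\| .
$$

*Proof.* The QP is convex and $\bar{\mathcal K}$ is invertible, so it has a unique solution. Its optimality conditions can be written as

$$
\bar{\mathcal K}\begin{bmatrix}\hat w-w^*\\ \hat\lambda-\lambda^*\end{bmatrix}
=\begin{bmatrix}\bar Me-\nabla_w\mathcal L(\bar w,\lambda^*)\\ \bar Ge-F(\bar w)\end{bmatrix}
=\begin{bmatrix}-Ee\\0\end{bmatrix}+r .
$$

Taylor's theorem at each stage gives $|r_i|\le C(|e_i|^2+|e_{i-1}|^2)$, hence $\|r\|\le C\varepsilon\|e\|$. Multiply by $\bar{\mathcal K}^{-1}$ and apply Lemma 1 and $\|E\|_\Sigma\le C$ to obtain the first bound. The second follows because $\|J\|_\Sigma\le C$. ∎

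For arbitrary gains $\bar K_i$, define the *response matrix* $\bar\Psi$ as the linear map $\rho\mapsto d$ given by

$$
d_0^x=\rho_0,\qquad d_i^u=\bar K_id_i^x,\qquad d_{i+1}^x=\bar A_id_i^x+\bar B_id_i^u+\rho_{i+1} . \tag{10}
$$

It is block lower triangular and satisfies $\bar G\bar\Psi=-I$.

**Lemma 2.** *Let $\gamma\ge1$, $\|\bar\Psi\|_\Sigma\le\gamma$ and $\varepsilon\le c/\gamma$. Then the sweep (4) with the same gains is well defined, and $\|w^+-\hat w\|\le C\gamma\varepsilon\|e\|$ in every stage norm.*

*Proof.* Subtract the constraints of (3) from (4). This shows that $d=w^+-\hat w$ satisfies (10) with $\rho_0=0$ and

$$
\rho_{j+1}=f_j(w_j^+)-f_j(\bar w_j)-f_j'(\bar w_j)(w_j^+-\bar w_j).
$$

We claim that $|d_i|\le\varepsilon$ for all $i$. Suppose this holds for all $j<i$. By Proposition 1, $|w_j^+-\bar w_j|\le C\varepsilon$ for these $j$. Thus $w_j^+$ lies in the ball of Assumption 1, and

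$$
|\rho_{j+1}|\le\tfrac L2|w_j^+-\bar w_j|^2\le C\varepsilon\big(|\hat w_j-\bar w_j|+|d_j|\big)\le C\varepsilon^2 .
$$

As $\bar\Psi$ is lower triangular, $|d_i|\le C\gamma\varepsilon^2\le\varepsilon$, which proves the claim.

The displayed estimate now holds for all $j$. By (8) and Proposition 1, $\|d\|\le\gamma\|\rho\|\le C\gamma\varepsilon(\|e\|+\|d\|)$. For small $c$, the last term can be absorbed on the left. ∎

### A. Multiple Shooting vs. DDP

The DDP gains change in every iteration, and we have not assumed that they stabilize the system. We control their response through the Riccati matrices at the solution alone.

**Proposition 2.** *For $\varepsilon\le c/\Gamma_{\rm DDP}$, the DDP iterate satisfies $\|w^+-\hat w\|\le C\,\Gamma_{\rm DDP}\,\varepsilon\|e\|$ in every stage norm.*

*Proof.* Let $\bar\Psi$ be the response matrix of the Riccati gains at $\bar w$, and let $\bar\sigma=1+\max_i|\bar P_i|$.

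*Step 1: $\|\bar\Psi\|_\Sigma\le C\sqrt{\bar\sigma}(1+\ln\bar\sigma)$ whenever $\varepsilon\le c$.* Fix a stage $j$ and a unit vector $\xi$, and let $v_i=\bar\Psi_{ij}\xi$. This is the closed-loop trajectory that starts in $\xi$ at stage $j$, extended by zero. Hence $v^\top\bar Mv=\xi^\top\bar P_j\xi$ and $|\bar Gv|=1$. Since $|\bar Mv|^2\le Lv^\top\bar Mv$,

$$
|v|\le2L\,|\bar{\mathcal K}(v,0)|\le2L\sqrt{L\bar\sigma+1}\le C\sqrt{\bar\sigma} . \tag{11}
$$

Next, put $\mu_i=\bar P_iv_i^x$. By (5), the vector $\bar{\mathcal K}(v,\mu)$ has at most two nonzero parts: $[\bar A_{j-1}\ \bar B_{j-1}]^\top\mu_j$ at stage $j-1$, and $-\xi$ at stage $j$. Both are bounded by $C\bar\sigma$. The decay in Lemma 1, together with (11), gives

$$
|\bar\Psi_{j+m,j}|\le C\min\{\sqrt{\bar\sigma},\ \bar\sigma\exp(-t_0m)\},\qquad m\ge0 .
$$

Summing the first bound over $m\le(\ln\bar\sigma)/t_0$ and the second over the remaining $m$ completes Step 1.

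*Step 2: $\bar\sigma\le C\sigma$.* Step 1 at $w^*$ gives $\|\Psi\|_\Sigma\le C\Gamma_{\rm DDP}$. The matrix $\Delta=\bar G-G$ is strictly block lower triangular and $\|\Delta\|_\Sigma\le L\varepsilon$. So $\|\Psi\Delta\|_\Sigma\le\frac12$ for small $c$. Now let $v_i=\Psi_{ij}\xi$ and

$$
v'=(I-\Psi\Delta)^{-1}v .
$$

Then $v'$ vanishes before stage $j$, and $|v'|\le2|v|\le C\sqrt\sigma$ by (11) at $w^*$. From $v'=v+\Psi\Delta v'$ and $G\Psi=-I$ we obtain $\bar Gv'=Gv$. Thus $v'$ is a trajectory of the dynamics linearized at $\bar w$ that starts in $\xi$ at stage $j$. Optimality of the Riccati feedback gives $\xi^\top\bar P_j\xi\le L|v'|^2\le C\sigma$.

The two steps show $\|\bar\Psi\|_\Sigma\le C\Gamma_{\rm DDP}$, and Lemma 2 applies. ∎

### B. Multiple Shooting vs. Single Shooting

**Proposition 3.** *For $\varepsilon\le c/\Gamma_{\rm SS}$, the SS iterate satisfies $\|w^+-\hat w\|\le C\,\Gamma_{\rm SS}\,\varepsilon\|e\|$ in every stage norm.*

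*Proof.* Let $\mathcal A$ have the blocks $A_i$ in positions $(i+1,i)$ and zeros elsewhere. Then $\|(I-\mathcal A)^{-1}\|_\Sigma=\Gamma_{\rm SS}$ and $\|\bar{\mathcal A}-\mathcal A\|_\Sigma\le L\varepsilon\le1/(2\Gamma_{\rm SS})$. For zero gains, a Neumann series gives

$$
\|\bar\Psi\|_\Sigma=\|(I-\bar{\mathcal A})^{-1}\|_\Sigma\le2\Gamma_{\rm SS},
$$

and Lemma 2 applies. ∎

### C. Rate and Radius of Convergence

From now on, $\kappa<1$ and $\theta=\max\{\kappa,\theta_0\}$. A direct perturbation argument shows that a weight of slope $t$ changes the contraction rate by $\mathcal O(t)$. The next lemma improves this to $\mathcal O(t^2)$, which is what produces the optimal exponents.

**Lemma 3.** *For every weight, all real $|t|\le t_0$ and all $k\ge0$,*

$$
|(J^k)_t|\le C\theta^k\exp(Ct^2k).
$$

*Proof.* Consider the symmetric matrix $T=-M^{1/2}DEDM^{1/2}$. The matrix $Y=M^{1/2}Z\tilde M^{-1/2}$ has orthonormal columns, and $T=-Y\tilde M^{-1/2}\tilde E\tilde M^{-1/2}Y^\top$. Hence $|T|=\kappa$ by (6). From $DMD=D$ we get $JDM^{1/2}=DM^{1/2}T$ and $J=DMJ$. Therefore

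$$
J^k=DM^{1/2}\,T^{k-1}\,M^{1/2}J,\qquad k\ge1 . \tag{12}
$$

Let $U=T^2$, so that $0\preceq U\preceq\theta^2I$. The matrices $M^{1/2}$ and $E$ commute with $X$. By (9), the matrices $D_t$, $J_t$, $T_t$ and $U_t$ are thus bounded by $C$ on the complex disc $|t|\le2t_0$. Cauchy's estimates for the entire function $t\mapsto U_t$ give, for $|t|\le t_0$,

$$
|U_t-U-t\Omega|\le Ct^2,\qquad|\Omega|\le C,\qquad\text{where }\Omega=XU-UX .
$$

The matrix $\Omega$ is real and skew-symmetric. Let $v$ be a real unit vector and $y=(\theta^2I-U)v$. Since $U(\theta^2I-U)\succeq0$, we have $|Uv|^2+|y|^2\le|Uv+y|^2=\theta^4$. Since $v^\top\Omega v=0$, we have $(Uv)^\top\Omega v=-y^\top\Omega v$. For real $t$ it follows that

$$
|(U+t\Omega)v|^2\le\theta^4-|y|^2-2t\,y^\top\Omega v+t^2|\Omega v|^2\le\theta^4+2t^2|\Omega v|^2 .
$$

As $\theta\ge\theta_0$, we conclude that $|U_t|\le\theta^2(1+Ct^2)$.

Finally, write $T^{k-1}$ in (12) as $U^m$ or $U^mT$ and conjugate each factor. The claim follows from $\theta^{2m}\le\theta^k/\theta_0^2$. ∎

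For $p\in[2,\infty]$, we set $q=\frac12-\frac1p$.

**Lemma 4.** *For every $p\in[2,\infty]$ and $t\in(0,t_0]$, there is a stage norm $\|\cdot\|_{p,t}$ such that*

$$
\|v\|_p\le\|v\|_{p,t}\le C\min\{N,1/t\}^q\|v\|_p, \tag{13}
$$

$$
\|J^kv\|_{p,t}\le C\theta^k\exp(Ct^2k)\|v\|_{p,t} . \tag{14}
$$

*Proof.* Let $g_m=\exp(-t|m|)$ for $m\in\mathbb Z$, and define

$$
b_j(v)=\Big(\sum_ig_{i-j}^2|v_i|^2\Big)^{1/2}\quad(j\in\mathbb Z),\qquad\|v\|_{p,t}=\frac{\|b(v)\|_p}{\|g\|_p} .
$$

This is a stage norm. We have $b_j(v)=|\exp(tX)v|$ for the weight $\varphi_i=-|i-j|$. Lemma 3, applied for each $j$, thus proves (14).

Since $p\ge2$, the number $b_j(v)$ is at least the $\ell_p$ norm of $(g_{i-j}|v_i|)_i$. Taking the $\ell_p$ norm over $j$ gives the left inequality in (13).

The sequence $(b_j^2)$ is the convolution of $(g_m^2)$ and $(|v_i|^2)$. Young's inequality in $\ell_{p/2}$ gives both $\|b\|_p\le\|g\|_p\|v\|_2$ and $\|b\|_p\le\|g\|_2\|v\|_p$. The right inequality in (13) now follows from $\|v\|_2\le(N+1)^q\|v\|_p$, $\|g\|_2^2\le2/t$ and $\|g\|_p\ge\exp(-1)\,t^{-1/p}$. ∎

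**Theorem 1.** *Let Assumption 1 hold, and let $\kappa<1$ be given by (6). Fix $\theta_0\in(0,1)$ and set $\theta=\max\{\kappa,\theta_0\}$. There are $c,C>0$, depending only on $L$ and $\theta_0$, with the following property.*

*Consider MS, SS or DDP, with the corresponding $\Gamma$ from (7). Let $p\in[2,\infty]$ and $q=\frac12-\frac1p$. If*

$$
\|w^0-w^*\|_p\le\frac{c\,(1-\theta)}{\Gamma\,\min\{N,(1-\theta)^{-1/2}\}^{q}}, \tag{15}
$$

*then all iterates are well defined, and for every $k\ge0$*

$$
\|w^k-w^*\|_p\le C\min\{N,\sqrt{k+1}\}^{q}\,\theta^k\,\|w^0-w^*\|_p . \tag{16}
$$

*Proof.* Let $e^k=w^k-w^*$. By Propositions 1–3, there are $c_1,C_1$ such that, whenever $\Gamma\|e^k\|_\infty\le c_1$, the next iterate is defined and

$$
\|e^{k+1}-Je^k\|\le C_1\Gamma\|e^k\|_\infty\|e^k\| \tag{17}
$$

in every stage norm. We enlarge $C_1$ so that it also serves as the constant in (14). Put

$$
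c_0=\min\{c_1,\theta_0/C_1^2\},\qquad\Lambda_n=\Gamma\sum_{k<n}\|e^k\|_\infty .
$$

*Step 1: If $w^0,\dots,w^n$ are defined and $\Lambda_n\le c_0$, then (16) holds for $k=n$.* Choose $t=t_0/\sqrt{n+1}$, and let $\vartheta=\theta\exp(C_1t^2)$ and $a_k=\vartheta^{-k}\|e^k\|_{p,t}$. We apply (14) and (17) to

$$
e^k=J^ke^0+\sum_{j<k}J^{k-1-j}(e^{j+1}-Je^j)
$$

and obtain, for $k\le n$,

$$
a_k\le C_1a_0+\frac{C_1^2}{\theta_0}\sum_{j<k}\Gamma\|e^j\|_\infty\,a_j .
$$

The discrete Gronwall inequality gives $a_n\le C_1a_0\exp(C_1^2\Lambda_n/\theta_0)\le3C_1a_0$. Since $\vartheta^n\le\theta^n\exp(C_1)$, the bounds (13) yield (16) for $k=n$. Its constant $C_2$ depends only on $L$ and $\theta_0$.

*Step 2: If (15) holds with $c=c_0/C_2$, then the hypothesis of Step 1 holds for all $n$.* It holds for $n=0$. Suppose it holds for $n$. Then it also holds for all smaller indices, so (16) is valid for all $k\le n$. Using $\|e^k\|_\infty\le\|e^k\|_p$, we get

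$$
\Lambda_{n+1}\le C_2\Gamma\|e^0\|_p\sum_{k\ge0}\theta^k\min\{N,\sqrt{k+1}\}^q
\le C_2\Gamma\|e^0\|_p\,\frac{\min\{N,(1-\theta)^{-1/2}\}^q}{1-\theta}\le c_0 .
$$

The second inequality is Jensen's: the function $y\mapsto\min\{N,\sqrt y\}^q$ is concave, and $k+1$ has mean $1/(1-\theta)$ under the probabilities $(1-\theta)\theta^k$. In particular, $\Gamma\|e^n\|_\infty\le c_1$, so $w^{n+1}$ is defined. ∎

The choice $p=\infty$, $\theta_0=\frac12$ gives (2).

**Remark 2.** By (17), all three iteration maps have the Jacobian $J$ at $w^*$. Its nonzero eigenvalues are those of $-\tilde M^{-1}\tilde E$, so its spectral radius is $\kappa$. This recovers [1, Theorem 2]. For any $\kappa\in(0,1)$, a choice $\theta_0\le\kappa$ makes (16) hold with exactly this rate.

For stabilizable systems, the hypotheses reduce to familiar conditions.

**Corollary 1.** *Let Assumption 1(a) hold at a KKT point with $\kappa<1$, $|\nabla l_i(w_i^*)|\le L$ and $M_i\succeq I/L$. Suppose there are gains with $|K_i^s|\le L$ such that every product of $m\ge1$ consecutive matrices $A_i+B_iK_i^s$ has norm at most $L(1-1/L)^m$. Then MS and DDP converge whenever $\|w^0-w^*\|_\infty\le c(1-\kappa)^{5/4}$, and*

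$$
\|w^k-w^*\|_\infty\le C(k+1)^{1/4}\max\{\kappa,\tfrac12\}^k\,\|w^0-w^*\|_\infty ,
$$

*with $c$ and $C$ depending only on $L$.*

*Proof.* The response matrix $\Psi^s$ of these gains satisfies $\|\Psi^s\|_\Sigma\le C$ and $G\Psi^s=-I$. Remark 1 gives $|\mathcal K^{-1}|\le C$. Stationarity gives $\lambda^*=(\Psi^s)^\top\nabla V(w^*)$, so $\|\lambda^*\|_\infty\le C$. Optimality of the Riccati feedback gives $|P_j|\le L|\Psi^s|^2$, so $\Gamma_{\rm DDP}\le C$. Now apply Theorem 1 with $p=\infty$ and $\theta_0=\frac12$. ∎

## IV. Further Remarks & Discussion

### A. Choice of Method

Consider a family of problems with $L$ bounded and $\kappa$ bounded away from one. Theorem 1 gives MS a radius independent of $N$ without further conditions. It gives the same for DDP if the Riccati matrices are bounded, and for SS if the open-loop gain is bounded.

The last condition implies the second, because comparison with zero feedback gives $\sigma\le1+L\Gamma_{\rm SS}^2$. Proposition 5 below shows that neither additional condition can be dropped.

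### B. Other Hessian Approximations

We used only that the blocks $M_i$ are positive semidefinite, bounded and Lipschitz. Theorem 1 therefore also covers GGN Hessians of convex-over-nonlinear costs and fixed Levenberg-Marquardt terms, with $\kappa$ computed from the corresponding $M$ and $E$.

### C. Hybrid Methods

The open-loop hybrids of [7] reset $x_i^+=\hat x_i$ at shooting nodes that are at most $b$ stages apart. At each such node, this replaces $\bar A_{i-1}$ and $\rho_i$ in (10) by zero. The proofs are otherwise unchanged, and Theorem 1 holds with the sum defining $\Gamma_{\rm SS}$ restricted to $m<b$.

## V. Worst-Case Examples

Both families below have convex quadratic costs, polynomial dynamics, and state and control dimensions independent of $N$. They use the GGN Hessian $M_i=\nabla^2l_i$.

### A. Dependence on the Rate and the Horizon

**Proposition 4.** *There are absolute constants $L,C$ such that the following holds for all $N\ge1$, $\kappa\in[\frac12,1)$ and $p\in[2,\infty]$. Consider the problems with horizon $N$ and rate $\kappa$ that satisfy Assumption 1 with this $L$ and have $\Gamma_{\rm SS}=\Gamma_{\rm DDP}=1$.*

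*(i) For every $k\ge0$, one of these problems has feasible points $w^0\ne w^*$ arbitrarily close to $w^*$ for which all three methods give*

$$
\|w^k-w^*\|_p\ge C^{-1}\min\{N,\sqrt{k+1}\}^q\,\kappa^k\,\|w^0-w^*\|_p .
$$

*(ii) One of these problems has a feasible point $w^0$ with*

$$
\|w^0-w^*\|_p\le \frac{C(1-\kappa)}{\min\{N,(1-\kappa)^{-1/2}\}^q}
$$

*from which none of the three methods converges to $w^*$.*

*Proof.* We construct an iteration that gathers an error spread over $n$ stages into a single stage. Given $k$, let $n=\min\{N,\max\{1,\lfloor\sqrt{k/72}\rfloor\}\}$. Up to absolute factors, $n$ equals $\min\{N,\sqrt{k+1}\}$.

*The matrix.* Let $\psi_i=\max\{1,2^{-i}\sqrt n\}$ for $0\le i<n$. Then $\psi_0=\sqrt n$, $|\psi|^2\le3n$ and $1\le\psi_i/\psi_{i+1}\le2$. Define a symmetric tridiagonal matrix $T$ by

$$
u^\top(I-T)u=\frac18\sum_{i=0}^{n-2}\psi_i\psi_{i+1}(h_{i+1}-h_i)^2,\qquad h_i=u_i/\psi_i .
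$$

Its entries next to the diagonal equal $\frac18$, and its diagonal entries lie in $[\frac58,1]$. So $T$ is entrywise nonnegative, $0\preceq T\preceq I$, and $T\psi=\psi$. For $u\perp\psi$, the Cauchy-Schwarz inequality gives

$$
|u|^2\le|u-h_0\psi|^2\le3n\max_i(h_i-h_0)^2\le24n^2\,u^\top(I-T)u .
$$

If $n\ge2$, then $k\ge72n^2$. Splitting the all-ones vector $\mathbf 1$ along $\psi$ and $\psi^\perp$ yields

$$
(T^k\mathbf 1)_0\ge\frac{\psi_0\,\psi^\top\mathbf 1}{|\psi|^2}-\sqrt n\exp\Big(-\frac k{24n^2}\Big)\ge\sqrt n\Big(\frac13-\exp(-3)\Big)\ge\frac{\sqrt n}4 . \tag{18}
$$

For $n=1$ we have $T=1$, and the final bound holds as well.

*The OCP.* Take states $(s_i,y_i)\in\mathbb R^2$, scalar controls, zero initial state, and

$$
V=\tfrac12\sum_{i=0}^{N-1}u_i^2-\sum_{i=1}^Ny_i .
$$

The dynamics are $s_{i+1}=u_i$ and

$$
y_{i+1}=\kappa T_{i-1,i}\,s_iu_i+\tfrac\kappa2T_{ii}u_i^2+\tfrac13u_i^3\quad(i<n),\qquad y_{i+1}=0\quad(i\ge n),
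$$

where $T_{-1,0}=0$. The point $w^*=0$ is a KKT point. Its multipliers are $-1$ for the equations defining $y_1,\dots,y_N$ and zero otherwise.

The linearized dynamics at $w^*$ are $s_{i+1}=u_i$, $y_{i+1}=0$. By Remark 1, Assumption 1 holds with an absolute $L$. We have $A_i=0$ at $w^*$, and $\bar P_i=0$, $\bar K_i=0$ at every iterate. Hence $\Gamma_{\rm SS}=\Gamma_{\rm DDP}=1$. With the controls as coordinates on $\ker G$, we find $\tilde M=I$ and $\tilde E=-\operatorname{diag}(\kappa T,0)$, so the rate is $\kappa$.

All three methods preserve $s_{i+1}=u_i$ and return the QP controls. They therefore set $u_i^+=0$ for $i\ge n$ and update $u=(u_0,\dots,u_{n-1})$ by

$$
u^+=\nabla H(u)=\kappa Tu+(u_i^2)_i,\qquad H(u)=\tfrac\kappa2u^\top Tu+\tfrac13\sum_iu_i^3 .
$$

Let $w^0$ be the feasible point whose first $n$ controls equal $\delta\in(0,10^5]$ and whose other controls vanish. Then $\|w^0\|_p\le C\delta n^{1/p}$, and entrywise

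$$
u^k\ge\tilde u:=\delta\kappa^kT^k\mathbf 1\ge0 .
$$

By (18), $\|w^k\|_p\ge\delta\kappa^k\sqrt n/4$. This proves (i).

*Failure of convergence.* Take $k=\lceil1/(1-\kappa)\rceil$, so that $\kappa^k\ge\frac18$. Let $\Phi(u)=\frac12|u|^2-H(u)$. For $\tau\in[0,1]$,

$$
(1-\kappa\tau)\tau^{2k}\le1-\kappa+\frac1{2k}\le2(1-\kappa).
$$

Applying this to the eigenvalues of $T$ and using (18), we obtain

$$
\Phi(\tilde u)\le(1-\kappa)\delta^2n-\tfrac13\big(\delta\sqrt n/32\big)^3 .
$$

The right side is negative for $\delta=10^5(1-\kappa)/\sqrt n$.

The nonnegative orthant is invariant under $\nabla H$, and $H$ is convex there. This gives the usual descent inequality $\Phi(u^+)\le\Phi(u)-\frac12|u^+-u|^2$. Since $\Phi(0)=0$, the orbit of $\tilde u$ does not tend to zero. The map $\nabla H$ preserves the entrywise order on the orthant, so the orbit of $u^k\ge\tilde u$ does not tend to zero either. Finally, $\|w^0\|_p\le C(1-\kappa)n^{-q}$, which proves (ii). ∎

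### B. Dependence on the Forward Sweep

**Proposition 5.** *For every $\eta\in(0,1)$, there are constants $a>1$, $L$ and $C$ with the following property. For each $N\ge3$, put $\gamma=a^{N-2}$. There are two problems with horizon $N$ that satisfy Assumption 1, have $\kappa<\frac12$ and $\gamma\le\Gamma_{\rm SS}\le2\gamma$, and on which MS converges to $w^*$ from every initial guess. Moreover:*

*(i) The first has $\sigma=2$, so DDP has a radius independent of $N$. SS enters a cycle of period three from a feasible $w^0$ with $\|w^0-w^*\|_2\le C\,\Gamma_{\rm SS}^{-1+\eta}$.*

*(ii) The second has $\sigma=1+\gamma^2$. DDP enters a cycle of period three from a feasible $w^0$ with $\|w^0-w^*\|_2\le C\,\Gamma_{\rm DDP}^{-1+\eta}$.*

*Proof.* Let $a=36^{2/\eta}$ and $n=N-1$. Set $\beta=1$ for (i) and $\beta=0$ for (ii). Constants in this proof depend only on $\eta$.

*The OCP.* Take states $(s_i,z_i,y_i)\in\mathbb R^3$, controls $(u_i,v_i)\in\mathbb R^2$, zero initial state, and

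$$
\begin{aligned}
&s_{i+1}=u_i\quad(0\le i\le n),\\
&z_1=v_0+u_0^2,\qquad z_{i+1}=az_i+\beta v_i\quad(1\le i<n),\qquad z_N=0,\\
&y_{i+1}=\tfrac14s_iu_i\quad(0\le i<n),\qquad y_N=\tfrac14s_nz_n .
\end{aligned}
$$

Let $\xi=(u_0,\dots,u_{n-1},z_n)$. Let $\chi=(z_1,\dots,z_{n-1},u_n,v_n)$ if $\beta=1$, and $\chi=(v_1,\dots,v_{n-1},u_n,v_n)$ if $\beta=0$. The objective is

$$
V=\tfrac12|\xi|^2+\tfrac12|\chi|^2-\sum_{i=1}^Ny_i .
$$

The variables $(\xi,\chi)$ are free coordinates on the feasible set and on each linearized feasible set. On the feasible set, $\sum_iy_i=\frac12\xi^\top W\xi$, where $W\in\mathbb R^{N\times N}$ has the entries $\frac14$ next to the diagonal and zeros elsewhere.

Again $w^*=0$ is a KKT point, with multipliers $-1$ for $y_1,\dots,y_N$ and zero otherwise. We have $\tilde M=I$ and $\tilde E=-\operatorname{diag}(W,0)$. Hence $\kappa=|W|=\frac12\cos\frac\pi{N+1}<\frac12$.

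Next we check the conditions of Remark 1. On $\ker G$ we have $v_0=z_1$. For $1\le i<n$, we also have $v_i=z_{i+1}-az_i$ if $\beta=1$, and $z_i=a^{i-n}z_n$ if $\beta=0$. In both cases $|w|\le C|(\xi,\chi)|$.

For a bounded right inverse of $G$, only the equations for $z_1,\dots,z_n$ need attention, since the others can be solved for their own state. If $\beta=1$, set $z_1=\dots=z_n=0$ and solve for $v$. If $\beta=0$, set $z_n=0$, solve backwards, which is stable because $a>2$, and then choose $v_0$. So Assumption 1 holds with $L$ independent of $N$.

At $w^*$, the only nonzero entry of $A_i$ is $a$, and it occurs for $1\le i<n$. Thus $\Gamma_{\rm SS}=\sum_{m<n}a^m\in[\gamma,2\gamma]$. For $1\le i\le n$, the quadratic form of $P_i$ is $z_i^2$ if $\beta=1$ and $a^{2(n-i)}z_i^2$ if $\beta=0$. Since $P_0=P_N=0$, this gives the stated values of $\sigma$.

*The iterations.* Suppose that $\bar s_0=0$ and $\bar s_{i+1}=\bar u_i$, which holds at feasible points and after one step of any method. Then the QP solution is $\hat\xi=W\bar\xi$, $\hat\chi=0$.

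For MS this implies $\xi^k\to0$. For $k\ge1$, the iterate $w^{k+1}$ is a polynomial in $(\xi^k,\xi^{k+1})$ that vanishes at zero. So MS converges from every initial guess.

In the SS sweep, $z_1^+-\hat z_1=(\hat u_0-\bar u_0)^2$, and this difference is multiplied by $\gamma$ on the way to stage $n$. With $b=(0,\dots,0,1)^\top$, SS therefore performs

$$
\xi^+=W\xi+\gamma\,\big([(W-I)\xi]_0\big)^2\,b . \tag{19}
$$

If $\beta=0$, the controls at stages $i\ge1$ do not affect any quadratically penalized state, so $\bar K_i=0$ for $i\ge1$. As $x_0^+=\hat x_0$, DDP then coincides with SS.

*The cycle.* Let $\omega$ be a primitive third root of unity, and put

$$
h=\tfrac\gamma2(\omega-1)\,[(\omega I-W)^{-1}b]_0 .
$$

By Cramer's rule, the last factor has modulus $4^{-n}/|\det(\omega I-W)|\ge4^{-n}(3/2)^{-N}$. Hence $|h|\ge6^{-N}\gamma$.

Choose $\zeta\in\mathbb C$ with $|\zeta|=1/|h|$ and $3\arg\zeta=\arg h$, and let $\alpha$ be the complex conjugate of $\zeta^2$. Then $h\alpha=\zeta$. Define

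$$
\xi^k=\frac\gamma2\Big(|\zeta|^2(I-W)^{-1}b+\operatorname{Re}\big(\alpha\,\omega^k(\omega I-W)^{-1}b\big)\Big).
$$

Using $b_0=0$ and $(W-I)(\omega I-W)^{-1}=(\omega-1)(\omega I-W)^{-1}-I$, we find

$$
[(W-I)\xi^k]_0=\operatorname{Re}(h\alpha\,\omega^k)=\operatorname{Re}(\zeta\omega^k).
$$

Since $\alpha\omega^k$ is the complex conjugate of $\zeta^2\omega^{2k}$, we also have

$$
\xi^{k+1}-W\xi^k=\frac\gamma2\big(|\zeta|^2+\operatorname{Re}(\alpha\,\omega^k)\big)b=\gamma\big(\operatorname{Re}(\zeta\omega^k)\big)^2b .
$$

So $(\xi^k)$ is an orbit of (19). It has period three, and it is not constant because $\zeta\ne0$. Both resolvents have norm at most $2$, and thus

$$
|\xi^0|\le2\gamma|\zeta|^2\le2\cdot36^N/\gamma=2\cdot36^2\,\gamma^{-1+\eta/2}.
$$

Let $w^0$ be the feasible point with coordinates $(\xi^0,0)$. Then $|w^0|\le C(|\xi^0|+|\xi^0|^2)\le C\gamma^{-1+\eta/2}$. Each $w^{k+1}$ is determined by $\xi^k$, so the iterates are periodic from $k=1$ on. The stated bounds follow from $\Gamma_{\rm SS}\le2\gamma$ and $\Gamma_{\rm DDP}\le C\gamma(1+\ln\gamma)$. ∎

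**Remark 3.** For the error bound (16), the loss $\eta$ can be removed. Start from the feasible point with $\xi^0=(\delta,0,\dots,0)$, $\chi^0=0$ and $0<\delta\le1$. Then $\|w^0\|_p\le C\delta$, while (19) gives $\|w^1\|_p\ge\gamma\delta^2$. So (16) fails at $k=1$ once $\gamma\delta$ exceeds a constant. The factor $1/\Gamma_{\rm SS}$ in (15) is therefore optimal up to a constant, and $1/\Gamma_{\rm DDP}$ is optimal up to its logarithm.

## VI. Conclusions and Outlook

We have turned the common asymptotic rate of GGN multiple shooting, single shooting and DDP into an error bound that holds from the first iteration, on a neighbourhood of explicit size. On long horizons, the worst-case radius of multiple shooting in the maximum norm is of exact order $(1-\kappa)^{5/4}$, and its worst-case transient is of exact order $k^{1/4}$. The other two methods obey the same bounds with the radius divided by the gain of their forward sweep, and this loss does occur.

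Three questions remain open. We proved sharpness in $\kappa$ and in $\Gamma$ separately, and do not claim it when $\kappa\to1$ and $\Gamma\to\infty$ together. We do not know whether the logarithm in $\Gamma_{\rm DDP}$ is needed. Finally, $L$ may grow when the sampling time tends to zero, so mesh refinement requires a separate analysis.
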